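# The price of large consensus weights in distributed stochastic optimization over random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakovetic, Bajovic, Sahu and Kar proved an $O(1/k)$ mean square error for the consensus + innovations method with smooth strongly convex costs, finite-variance gradient noise, an i.i.d. undirected network and small consensus weights. We study how far a constant consensus weight can be raised. Large weights make second moments explode, so we measure the asymptotic truncated mean square error. In this sense, the $1/k$ rate is attainable at every weight for which plain consensus converges exponentially fast almost surely. If the consensus products contract in the moment of order $2/3$, harmonic step-sizes attain the centralized constant. If they expand in that moment and links fail independently, every nonincreasing step-size sequence loses the rate on an explicit instance. Switching the step-size on and off for logarithmically long periods restores it. For independent link failures, we find the best worst-case constant over all deterministic nonnegative step-size sequences, except exactly at the threshold. Its ratio to the centralized constant is $1$ on one side of the threshold and exceeds $2$ on the other.

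## 1. Introduction

In many distributed optimization methods, a node gives the same weight to every neighbor it currently hears from. On a random network, the usual choice of this weight is dictated by the largest possible degree, however rarely that degree occurs. A larger weight can make consensus much faster on typical runs, while occasionally amplifying the disagreement between nodes.

This paper examines such weights for the method of Jakovetic, Bajovic, Sahu and Kar [1]. They obtain an $O(1/k)$ mean square error from harmonic step-sizes and a weight that is small or decaying. We keep their costs, noise model and recursion, and fix an arbitrary constant weight. We then ask what the best step-size sequence can achieve.

Our results are expressed through the exponential growth rate $\Lambda(s)$ of the $s$-th moment of the consensus products. They concern the asymptotic truncated mean square error and deterministic nonnegative step-sizes.

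1. If $\Lambda(2/3)<0$, harmonic step-sizes attain the optimal centralized constant.
2. If $\Lambda(s)<0$ for some $s>0$, the $1/k$ rate is still attainable. It suffices to alternate pulses of gradient steps with pauses of pure consensus, both of logarithmic length.
3. If $\Lambda(2/3)>0$ and links fail independently, such pulses are optimal in the worst case. The centralized constant is multiplied by exactly $1+\lambda_+/\lambda_->2$, where $\lambda_\pm$ are two slopes determined by $\Lambda$. Nonincreasing step-sizes do not attain the rate at all.

The first two statements hold for every i.i.d. undirected network.

Two lines of earlier work are closest. The first studies rates over random networks. Bianchi, Fort and Hachem [2] and Morral, Bianchi and Fort [3] prove central limit theorems, with the centralized covariance for doubly stochastic matrices. Koloskova et al. [4] give finite-time bounds. These works use nonnegative weight matrices that contract disagreement in mean square, which in our setting implies $\Lambda(2)<0$. Our results go beyond this condition.

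The second line studies heavy tails of random matrix products, following Kesten [5]. Fagnani and Zampieri [6] compare mean square and almost sure rates of consensus. Wang and Elia [7] show that mean square instability can produce Lévy flights in distributed averaging. Gürbüzbalaban et al. [8] obtain heavy tails in decentralized SGD from multiplicative gradient noise on a fixed network. Li and Wu [9] obtain Gaussian limits for centralized SGD without stationary moments. The mechanism behind our threshold, in which rare growth of one mode feeds a weakly coupled neutral mode, also underlies the Derrida–Hilhorst singularity [10], [11]. These works do not optimize over step-size sequences.

Our main step is to reduce that optimization to finding the densest set of integers that avoids an interval of differences. This is an elementary case of Motzkin's problem [12].

**Paper organization.** Section 2 gives the model. Section 3 states and proves the upper and lower bounds. Section 4 works out examples, and Section 5 concludes.

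**Notation.** Norms are Euclidean or spectral, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^\top/N$. An $N\times N$ matrix acts on $\mathbb R^{Nm}$ through its Kronecker product with $I_m$. The positive constants $c,C$ may change between lines and do not depend on time indices.

## 2. Model and algorithm

### A. Optimization and network models

There are $N\ge2$ nodes, and $x^\star\in\mathbb R^m$ minimizes $\sum_i f_i$.

**Assumption 1.** Each $f_i$ is $C^2$, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$.

Let $\mathcal L(k)$ be the Laplacian of the undirected graph present at time $k$. Let $\mathcal F_k$ be generated by the graphs and noises before time $k$.

**Assumption 2.** The $\mathcal L(k)$ are identically distributed, and $\mathcal L(k)$ is independent of $\mathcal F_k$.

We say that *links fail independently* if each link of a connected base graph is present with a probability in $(0,1)$, independently of the others.

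### B. Gradient noise model and the algorithm

Stack the local estimates into $x(k)$, and put $F(x)=\sum_if_i(x_i)$. With a constant weight $\beta>0$, the method of [1] is

$$x(k+1)=(I-\beta\mathcal L(k))\,x(k)-\alpha_k\big(\nabla F(x(k))+v(k)\big).\tag{1}$$

The initial point and the step-sizes $\alpha_k\ge0$ are deterministic.

**Assumption 3.** $\mathbb E[v_i(k)\mid\mathcal F_k]=0$ and $\mathbb E[\|v_i(k)\|^2\mid\mathcal F_k]\le c_v\|x_i(k)\|^2+c_v'$.

A bar denotes the average over nodes. Let $\sigma$ be a constant such that

$$\mathbb E[\|\bar v(k)\|^2\mid\mathcal F_k]\le\big(\sigma+C\|x(k)-\mathbf 1\otimes x^\star\|\big)^2.$$

Assumption 3 guarantees that one exists. For i.i.d. additive noise, one can take $\sigma^2=\mathbb E\|\bar v(k)\|^2$.

### C. The moment exponent and the risk

Put $A(k)=I-J-\beta\mathcal L(k)$ and $S(k,j)=A(k-1)\cdots A(j)$, with $S(k,k)=I$ and $S_n=S(n,0)$. For $s>0$, submultiplicativity allows us to define

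$$\Lambda(s)=\lim_n\frac1n\ln\mathbb E\|S_n\|^s=\inf_{n\ge1}\frac1n\ln\mathbb E\|S_n\|^s.$$

The function $\Lambda$ is convex, and $\Lambda(s)/s$ is nondecreasing. Let $K$ be the largest value of $\|A(k)\|$, and let $p_0$ be the smallest positive probability of a graph. Then

$$\ln p_0+s\ln K\le\Lambda(s)\le s\ln K,\tag{2}$$

where the lower bound comes from repeating one symmetric matrix.

Call $\beta$ *stable* if $\Lambda(s)<0$ for some $s>0$. This is equivalent to $\mathbb E\ln\|S_n\|<0$ for some $n$, and hence to almost sure exponential convergence of plain consensus. Stability implies that the network is connected on average.

If $\Lambda(2)>0$, even plain consensus has exponentially growing second moments. We therefore use the truncated risk familiar from asymptotic statistics:

$$\mathcal R=\lim_{B\to\infty}\limsup_{k\to\infty}\ \mathbb E\min\Big\{\frac kN\sum_{i=1}^N\|x_i(k)-x^\star\|^2,\ B\Big\}.$$

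When $\mathcal R<\infty$, every node's squared error is $O(1/k)$ in probability.

## 3. Performance analysis

### A. Statement of main results and auxiliary lemmas

When $\Lambda(2/3)\ge0$, define

$$\lambda_-=\sup_{0<s<2/3}\frac{-\Lambda(s)}{2/3-s},\qquad \lambda_+=\inf_{2/3<s\le1}\frac{\Lambda(s)}{s-2/3},\qquad t_1=\frac3{2\lambda_+},\qquad t_2=\frac3{2\lambda_-},$$

with $1/0=\infty$. Convexity and (2) give

$$0\le\lambda_-\le\lambda_+-3\Lambda(2/3).\tag{3}$$

Moreover, $\lambda_->0$ exactly when $\beta$ is stable. Set

$$\Gamma=\begin{cases}1,&\Lambda(2/3)<0,\\ 1+\lambda_+/\lambda_-,&\Lambda(2/3)\ge0\text{ and }\beta\text{ is stable},\\ \infty,&\beta\text{ is not stable}.\end{cases}$$

For $a,b>0$, the *$(a,b)$-pulsed step-sizes* are defined as follows. Put $T_1=2$ and

$$T_{l+1}=T_l+\lceil a\ln T_l\rceil+\lceil b\ln T_l\rceil.$$

A time $k$ is *active* if $T_l\le k<T_l+\lceil a\ln T_l\rceil$ for some $l$. The step-size is $1/(\mu n)$ at the $n$-th active time, and zero at all other times.

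**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $\beta$ be stable.*

*(a) If $\Lambda(2/3)<0$, the step-sizes $\alpha_k=1/(\mu(k+1))$ give $\mathcal R\le\sigma^2/\mu^2$.*

*(b) If $\Lambda(2/3)\ge0$, $0<a<t_1$ and $b>t_2$, the $(a,b)$-pulsed step-sizes give $\mathcal R\le(1+b/a)\,\sigma^2/\mu^2$.*

The factor $1+b/a$ can be made arbitrarily close to $\Gamma$. The converse needs every direction of disagreement to have access to the growth of the products.

**Assumption 4.** There are an integer $r\ge0$ and $c_0\in(0,1]$ such that, for all $n\ge1$, $x>0$ and unit vectors $u\perp\mathbf 1$,

$$\mathbb P(\|S_{n+r}u\|\ge c_0x)\ge c_0\,\mathbb P(\|S_n\|\ge x).$$

**Theorem 3.2.** *Fix $N\ge2$, $0<\mu<L$ and $\sigma>0$. There is an instance with $m=2$, identical costs and i.i.d. additive noise that satisfies Assumptions 1 and 3 and has the following properties. For every network satisfying Assumption 2, every $\beta>0$ and every deterministic nonnegative step-size sequence:*

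*(a) $\mathcal R\ge\sigma^2/\mu^2$.*

*(b) If $\Lambda(2/3)>0$ and Assumption 4 holds, then $\mathcal R\ge\Gamma\sigma^2/\mu^2$. If in addition the step-sizes are nonincreasing, then $\mathcal R=\infty$.*

Independent link failures satisfy Assumption 4, by Lemma 3.3 below. For these networks, whenever $\Lambda(2/3)\ne0$, we thus have

$$\boxed{\ \inf_{(\alpha_k)}\ \sup_{\text{instances}}\ \mathcal R=\Gamma\,\frac{\sigma^2}{\mu^2}\ }$$

where the instances have the given $\mu<L$ and $\sigma>0$. By (3), $\Gamma$ never lies strictly between $1$ and $2$.

**Proof strategy and auxiliary lemmas.** A gradient step near time $k$ creates disagreement of order $1/k$. The next $n$ iterations can amplify it by $\|S_n\|$, and a second gradient step passes a fraction of order $1/k$ to the average. The effect on the average exceeds $k^{-1/2}$ once these amplifications add up to more than $k^{3/2}$.

We show that this happens for lags $n$ between $t_1\ln k$ and $t_2\ln k$. The pulses avoid these lags (Subsections B and C). A schedule with smaller variance must use so many time steps that it cannot avoid them (Subsections D and E).

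The first lemma uses a connecting-word argument, as in Feng [13].

**Lemma 3.3.** *If links fail independently, Assumption 4 holds for every $\beta>0$.*

*Proof.* Work on $\mathbf 1^\perp$. Let $r$ be the number of links, and let $\chi_\gamma$ be a signed incidence vector of link $\gamma$. Both $I$ and $I-\beta\chi_\gamma\chi_\gamma^\top$ are possible values of $A(k)$. Hence the linear span of the values of $S_r$ contains every product of at most $r$ matrices $\chi_\gamma\chi_\gamma^\top$.

Multiplying along a chain of adjacent links gives $\pm\chi_\gamma\chi_{\gamma'}^\top$ for any two links. These matrices span all linear maps of $\mathbf 1^\perp$. By compactness, for all unit $u,u'\perp\mathbf 1$, some value of $S_r$ satisfies $|u'^\top S_ru|\ge c$.

Now condition on $S(n+r,r)$, and take $u'$ to be its top right singular vector. With probability at least $p_0^r$, we get $\|S_{n+r}u\|\ge c\|S(n+r,r)\|$. ∎

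The second lemma is a standard bound for the problem studied in [12].

**Lemma 3.4.** *Let $1\le n_1\le n_2$ be integers. A subset of $\{0,\dots,k-1\}$ with no difference in $[n_1,n_2]$ has at most $n_1\lceil k/(n_1+n_2)\rceil$ elements.*

*Proof.* Let $j$ be the smallest element. The set misses $[j+n_1,j+n_2]$. For each $i\in[j,j+n_1)$, it contains at most one of $i$ and $i+n_2$. It therefore has at most $n_1$ elements in $[j,j+n_1+n_2)$. Remove this window and repeat. ∎

The third lemma approximates $\Lambda$ using blocks of a fixed length, which tolerate small perturbations.

**Lemma 3.5.** *Let Assumptions 2 and 4 hold, and let $K>0$. For every $\delta>0$, there are a length $\ell$ and a finite set $\mathcal P\subset\mathbb R\times[0,\infty)$ such that*

$$\mathbb P\big(\|S_\ell u\|\ge2e^{g\ell}\big)\ge2e^{-h\ell}\quad\text{for all }(g,h)\in\mathcal P\text{ and unit }u\perp\mathbf 1,\tag{4}$$

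$$\max_{(g,h)\in\mathcal P}(sg-h)\ge\Lambda(s)-\delta\quad\text{for all }s\in(0,1].\tag{5}$$

*Proof.* Put $\ell=n+r$. For each nonzero value $x$ of $\|S_n\|$, define a pair by $2e^{g\ell}=c_0x$ and $2e^{-h\ell}=c_0\mathbb P(\|S_n\|\ge x)$. Assumption 4 gives (4).

Let $Q=\max_xx^s\,\mathbb P(\|S_n\|\ge x)$. Each value has probability at least $p_0^n$, so $\|S_n\|^s\le Qp_0^{-n}$. Thus

$$e^{n\Lambda(s)}\le\mathbb E\|S_n\|^s\le\int_0^{Qp_0^{-n}}\min\{1,Q/y\}\,dy=Q\big(1+n\ln(1/p_0)\big).$$

It follows that

$$\ell\max_{\mathcal P}(sg-h)\ge n\Lambda(s)-\ln\big(1+n\ln(1/p_0)\big)+2\ln(c_0/2).$$

By (2), $\Lambda$ is bounded on $(0,1]$, so (5) holds for large $n$. ∎

### B. Disagreement bounds

As in [1], we separate the average from the disagreement. Put $\Delta(k)=\bar x(k)-x^\star$ and $\tilde x(k)=(I-J)x(k)$. Then

$$\tilde x(k+1)=A(k)\tilde x(k)-\alpha_kw(k),\qquad w(k)=(I-J)\big(\nabla F(x(k))+v(k)\big).\tag{6}$$

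The ratio $\omega_k=\|w(k)\|/(1+\|\Delta(k)\|+\|\tilde x(k)\|)$ satisfies $\mathbb E[\omega_k^2\mid\mathcal F_k]\le C$. Define

$$\kappa(k,j)=\alpha_j\omega_j\|S(k,j+1)\|,\qquad D(k)=\|S_k\|\,\|\tilde x(0)\|+\sum_{j<k}\kappa(k,j)\big(1+D(j)\big).$$

The variable $D(k)$ is $\mathcal F_k$-measurable. Unrolling (6) and using induction gives

$$\|\tilde x(k)\|\le M(k)D(k),\qquad M(k):=1+\max_{j\le k}\|\Delta(j)\|.\tag{7}$$

In case (a) of Theorem 3.1, we regard every time as active.

**Lemma 3.6.** *In both cases of Theorem 3.1, $\sqrt k\,D(k)\to0$ in probability, and*

$$\sum_{k\text{ active}}\frac{D(k)}{\sqrt{k+1}}<\infty\quad\text{almost surely}.$$

*Proof.* In both cases $\alpha_j\le C/(j+1)$. Also, $S(k,j+1)$ is independent of $\mathcal F_{j+1}$. For $0<s\le1$ and $q>e^{\Lambda(s)}$, it follows that

$$\mathbb E[\kappa(k,j)^s\mid\mathcal F_j]\le Cq^{k-j}(j+1)^{-s}.\tag{8}$$

Suppose $\Lambda(s)<0$, and take $q<1$. Subadditivity of $y\mapsto y^s$ gives

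$$\mathbb ED(k)^s\le C(k+1)^{-s}\Big(1+\max_{j<k}\mathbb ED(j)^s\Big).$$

These moments are therefore bounded, and then

$$\mathbb ED(k)^s\le C(k+1)^{-s}.\tag{9}$$

This proves the first claim.

In case (a), continuity provides $s\in(2/3,1]$ with $\Lambda(s)<0$. By (9), $\sum_k(D(k)/\sqrt{k+1})^s$ has finite expectation. Since $s\le1$, the second claim follows.

In case (b), the conditions $b>t_2$ and $a<t_1$ provide exponents $0<s_1<2/3<s_2\le1$, numbers $q_i>e^{\Lambda(s_i)}$ with $q_1<1<q_2$, and $\varepsilon>0$ such that

$$b\ln q_1\le\tfrac32s_1-1-\varepsilon,\qquad a\ln q_2\le\tfrac32s_2-1-\varepsilon.\tag{10}$$

Consider a pulse starting at a large time $T$. The preceding pause $[T',T)$ has length at least $b\ln T-C$. For $k$ in the pulse, write $D(k)=D_1(k)+D_2(k)$, where

$$D_1(k)=Y(k)+\sum_{j=T}^{k-1}\kappa(k,j)D_1(j),\qquad D_2(k)=\sum_{j=T}^{k-1}\kappa(k,j)\big(1+D_2(j)\big),$$

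$$Y(k)=\|S_k\|\,\|\tilde x(0)\|+\sum_{j<T'}\kappa(k,j)\big(1+D(j)\big).$$

Every term of $Y(k)$ has crossed the pause. By (8)–(10),

$$\mathbb EY(k)^{s_1}\le Cq_1^{T-T'}T^{-s_1}\le CT^{s_1/2-1-\varepsilon}.$$

The remaining sum in $D_1(k)$ has $s_1$-th moment at most $CT^{-s_1}\max_{T\le j<k}\mathbb ED_1(j)^{s_1}$. For large $T$, induction gives $\mathbb ED_1(k)^{s_1}\le CT^{s_1/2-1-\varepsilon}$.

All lags in $D_2(k)$ are at most $a\ln T$. Hence (8) and (10) give

$$\mathbb ED_2(k)^{s_2}\le CT^{s_2/2-1-\varepsilon}\Big(1+\max_{T\le j<k}\mathbb ED_2(j)^{s_2}\Big).$$

By induction, $\mathbb ED_2(k)^{s_2}\le CT^{s_2/2-1-\varepsilon}$.

We have shown that $\mathbb E(D_i(k)/\sqrt k)^{s_i}\le Ck^{-1-\varepsilon}$ for $i=1,2$ and all large active $k$. Since $s_i\le1$, both series $\sum_{k\text{ active}} D_i(k)/\sqrt k$ converge almost surely. ∎

### C. Proof of Theorem 3.1

Let $k_n$ be the $n$-th active time. Write $\Delta_n=\Delta(k_n)$, $d_n=\|\tilde x(k_n)\|$ and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{k_n}]$. The average moves only at active times, so

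$$\Delta_{n+1}=\Big(I-\frac{H_n}{\mu n}\Big)\Delta_n-\frac{\epsilon_n+\bar v(k_n)}{\mu n}.$$

Here $H_n$ is an averaged Hessian, with $\mu I\preceq H_n\preceq LI$. The term $\epsilon_n=\frac1N\sum_i[\nabla f_i(x_i(k_n))-\nabla f_i(\bar x(k_n))]$ has norm at most $Ld_n$. Both are $\mathcal F_{k_n}$-measurable. For $n\ge\max\{2,L/\mu\}$, we obtain

$$n^2\,\mathbb E_n\|\Delta_{n+1}\|^2\le\big((n-1)\|\Delta_n\|+Cd_n\big)^2+\big(\sigma/\mu+C\|\Delta_n\|+Cd_n\big)^2.\tag{11}$$

All iterates have finite second moments at each fixed time.

*Step 1: the average is almost surely bounded.* Put $\theta_n=D(k_n)/\sqrt n$, which is almost surely summable by Lemma 3.6. Fix a large $n_0$ and $B\ge2$. Let $\tau$ be the first $n\ge n_0$ with $M(k_n)>B$ or $\sum_{j=n_0}^n\theta_j>1$. On $\{\tau>n\}$, (7) and (11) give

$$\mathbb E_n\|\Delta_{n+1}\|^2\le\|\Delta_n\|^2+CB^2\big(\theta_n/\sqrt n+n^{-2}\big),$$

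with $C$ independent of $B$ and $n_0$. Hence $\mathbb E\|\Delta_{n\wedge\tau}\|^2\le\mathbb E\|\Delta_{n_0}\|^2+CB^2/\sqrt{n_0}$. By Fatou's lemma and Markov's inequality,

$$\mathbb P\Big(\sup_kM(k)>B\Big)\le\mathbb P(M(k_{n_0})>B)+\mathbb P\Big(\sum_{j\ge n_0}\theta_j>1\Big)+\frac{\mathbb E\|\Delta_{n_0}\|^2+CB^2/\sqrt{n_0}}{(B-1)^2}.$$

Letting $B\to\infty$ and then $n_0\to\infty$ shows that $\sup_kM(k)<\infty$ almost surely. With (7) and Lemma 3.6, this gives

$$\sum_nd_n/\sqrt n<\infty\ \text{ almost surely},\qquad\sqrt k\,\tilde x(k)\to0\ \text{ in probability}.\tag{12}$$

*Step 2: the constant.* Put $V_n=(n-1)^2\|\Delta_n\|^2$. Expanding (11) gives

$$\mathbb E_nV_{n+1}\le V_n+\sigma^2/\mu^2+\vartheta_n(V_n+n),\qquad\vartheta_n=C\big(d_n/\sqrt n+d_n^2/n+n^{-3/2}\big).$$

By (12), $\sum_n\vartheta_n<\infty$ almost surely.

Fix $\varepsilon>0$, and now let $\tau$ be the first $n\ge n_0$ with $\sum_{j=n_0}^n\vartheta_j>\varepsilon$. Following Robbins and Siegmund [14], normalize by $\Pi_n=\prod_{j=n_0}^{n-1}(1+\vartheta_j)$:

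$$\mathbb E_n[V_{n+1}/\Pi_{n+1}]\le V_n/\Pi_n+\sigma^2/\mu^2+n\vartheta_n.$$

Summing up to $n\wedge\tau$ and using $\Pi_{n\wedge\tau}\le e^\varepsilon$, we find

$$\mathbb E[V_n;\ \tau=\infty]\le e^\varepsilon\big(\mathbb EV_{n_0}+n(\sigma^2/\mu^2+\varepsilon)\big).$$

Consequently, for every $B$,

$$\limsup_n\mathbb E\min\{n\|\Delta_n\|^2,B\}\le e^\varepsilon(\sigma^2/\mu^2+\varepsilon)+B\,\mathbb P(\tau<\infty).$$

Letting $n_0\to\infty$ and then $\varepsilon\to0$ bounds the left side by $\sigma^2/\mu^2$.

For $k_{n-1}<k\le k_n$, we have $\Delta(k)=\Delta_n$. The ratio $k_n/n$ tends to $1$ in case (a) and to $1+b/a$ in case (b). Finally,

$$\frac1N\sum_i\|x_i(k)-x^\star\|^2=\|\Delta(k)\|^2+\frac1N\|\tilde x(k)\|^2.\tag{13}$$

By (12), the last term does not contribute to $\mathcal R$. ∎

### D. The hard instance and its disagreement bursts

Write points of $\mathbb R^2$ as $(y,z)$, and put $\bar\mu=(\mu+L)/2$. Every node has the cost $\frac\mu2y^2+\phi(z)$, where

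$$\phi'(z)=\bar\mu z+\psi(z),\qquad\psi(z)=\frac{L-\mu}4\cdot\frac{|z|}{\ln(3+1/|z|)},\qquad\psi(0)=0.$$

The function $\psi$ is nonnegative, $C^1$ and increasing in $|z|$, and $|\psi'|\le(L-\mu)/2$. Thus Assumption 1 holds and $x^\star=0$. All nodes start at $(1,0)$.

Fix a unit vector $u^0\perp\mathbf 1$, and take

$$v_i(k)=\big(\sqrt N\sigma\,\zeta_i(k),\ \xi(k)u_i^0\big).$$

The $\zeta_i(k)$ are standard normal, and the $\xi(k)$ have the Student law with three degrees of freedom. All are independent of each other and of the network. Assumption 3 holds, and $\mathbb E\|\bar v(k)\|^2=\sigma^2$.

The two coordinates evolve separately. Because the costs are identical, the disagreement in the second coordinate satisfies

$$\tilde z(i+1)=A(i)\tilde z(i)-\alpha_i\varrho(i)-\alpha_i\xi(i)u^0,\qquad\|\varrho(i)\|\le L\|\tilde z(i)\|,\tag{14}$$

where $\varrho(i)$ is $\mathcal F_i$-measurable.

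**Lemma 3.7.** *Let Assumptions 2 and 4 hold, with $\Lambda(2/3)>0$. Fix $t_1<a<b<t_2$ and $\eta>0$. There are $c,\varepsilon>0$ such that the following holds for all large $k$. For each integer $n\in[a\ln k,b\ln k]$, there are numbers $G,H$ with*

$$0\le H\le1-\varepsilon,\qquad G-H\ge\tfrac12+\varepsilon,\tag{15}$$

*such that, whenever $\mu\alpha_j\ge\eta/k$ and $\alpha_i\le(\ln k)^2/k$ for $j\le i\le j+n$,*

$$\mathbb P\big(\|\tilde z(j+n)\|\ge k^{G-1}\mid\mathcal F_j\big)\ge c\,k^{-H}(\ln k)^{-15}.$$

*Proof.* We first choose $G$ and $H$. For $t\in[a,b]$, consider $t\Lambda(s)-\frac32s+1$.

- For $2/3<s\le1$, it is at least $(a\lambda_+-\frac32)(s-\frac23)$.
- For $0<s<2/3$, it is at least $(\frac32-b\lambda_-)(\frac23-s)$.
- Near $s=2/3$, it is bounded away from zero, since $\Lambda(2/3)>0$.

It is therefore at least some $2\varepsilon>0$ for all $t\in[a,b]$ and $s\in(0,1]$.

Apply Lemma 3.5 with $\delta=\varepsilon/b$, and put $t=n/\ln k$. Then

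$$\min_{0\le s\le1}\ \max_{(g,h)\in\mathcal P}\big[t(sg-h)-\tfrac32s+1\big]\ge\varepsilon,$$

where $s=0$ follows by continuity. By the minimax theorem, one convex combination $(\bar g,\bar h)=\sum_l\nu_l(g_l,h_l)$ of points of $\mathcal P$ satisfies this inequality for all $s\in[0,1]$. Taking $s=0$ and $s=1$ gives (15), with $G=t\bar g$ and $H=t\bar h$.

Next we start a burst. In (14), $\xi(j)$ is symmetric and independent of the other terms. Hence

$$\mathbb P\big(\|\tilde z(j+1)\|\ge(\ln k)^5/k\mid\mathcal F_j\big)\ge\tfrac12\mathbb P\big(|\xi(j)|\ge\mu(\ln k)^5/\eta\big)\ge c(\ln k)^{-15}.$$

To continue it, consider a block of $\ell$ iterations inside the interval, starting at a time $i$ with $\|\tilde z(i)\|\ge(\ln k)^4/k$. With probability at least $1/2$, independently of the graphs, $|\xi|\le\ln k$ throughout the block. On that event, (14) gives

$$\|\tilde z(i+\ell)-S(i+\ell,i)\tilde z(i)\|\le\frac{C}{k}\big((\ln k)^2\|\tilde z(i)\|+(\ln k)^3\big)\le\frac{C\|\tilde z(i)\|}{\ln k}.$$

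By (4), for any $(g,h)\in\mathcal P$ and large $k$, the block multiplies the norm by at least $e^{g\ell}$ with conditional probability at least $e^{-h\ell}$. Since $\|S_\ell u\|\le C\|S_1u\|$, the same argument shows that a single iteration retains a fixed fraction of the norm with a fixed positive probability.

Divide the $n-1$ iterations after time $j$ into $\lfloor\nu_l(n-1)/\ell\rfloor$ blocks of type $l$, in order of decreasing $g_l$, followed by $O(1)$ single iterations. The cumulative logarithmic gain of the blocks is concave. It starts at $0$ and ends at $G\ln k+O(1)>0$, so it is never negative. The required bound $(\ln k)^4/k$ therefore holds as long as all earlier blocks and iterations succeed.

They all succeed with conditional probability at least $ck^{-H}$. The final norm is then at least $ck^{G-1}(\ln k)^5\ge k^{G-1}$. The constants are uniform in $n$ because $\mathcal P$ is fixed and finite. ∎

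### E. Proof of Theorem 3.2

The average of the first coordinate is Gaussian and satisfies

$$\bar y(k+1)=(1-\mu\alpha_k)\bar y(k)-\alpha_k\sigma\zeta(k),$$

with i.i.d. standard normal $\zeta(k)$. Put $\rho=(\mu^2/\sigma^2)\limsup_kk\,\mathbb E\bar y(k)^2$. Gaussian variables satisfy $\mathbb EX^4\le3(\mathbb EX^2)^2$, so truncation does not affect this limit. By (13),

$$\mathcal R\ge\rho\,\sigma^2/\mu^2.$$

We may therefore assume $\rho<\infty$.

*Step 1: small variance requires many steps.* Since $\sigma^2\alpha_k^2\le\mathbb E\bar y(k+1)^2$, we have $\alpha_k\to0$. Choose $k_0$ with $L\alpha_j\le1/2$ for all $j\ge k_0$. For a large horizon $k$, put

$$\pi_j=\prod_{i=j+1}^{k-1}(1-\mu\alpha_i),\qquad w_j=\mu\alpha_j\pi_j=\pi_j-\pi_{j-1}.$$

Then

$$\mathbb E\bar y(k)^2=\pi_{k_0-1}^2\,\mathbb E\bar y(k_0)^2+\frac{\sigma^2}{\mu^2}\sum_{j=k_0}^{k-1}w_j^2.$$

Here $\mathbb E\bar y(k_0)^2>0$, because $\bar y(k_0)$ either equals $1$ or has positive variance. For any $\rho'>\rho$ and large $k$, it follows that

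$$\pi_{k_0-1}\le Ck^{-1/2},\qquad\sum_{j=k_0}^{k-1}w_j^2\le\rho'/k.\tag{16}$$

Fix $\eta\in(0,1/2)$. Let $j_0$ be the first $j\ge k_0$ with $\pi_j\ge\eta$, and put

$$\mathcal A=\{j:\ j_0\le j<k,\ \mu\alpha_j\ge\eta/k\}.$$

For large $k$, we have $\sum_{j=j_0}^{k-1}w_j=1-\pi_{j_0-1}\ge1-\eta$. The indices outside $\mathcal A$ contribute at most $\eta$ to this sum. The Cauchy–Schwarz inequality and (16) give

$$|\mathcal A|\ge(1-2\eta)^2k/\rho'.\tag{17}$$

Since $|\mathcal A|\le k$, letting $\eta\to0$ and $\rho'\to\rho$ yields $\rho\ge1$. This proves (a).

We also record a consequence of $\pi_{j_0}\ge\eta$:

$$\sum_{j=j_0}^{k-1}\alpha_j\le C.\tag{18}$$

For (b), it remains to show that $\mathcal R=\infty$ if $\rho<\Gamma$ or if the step-sizes are nonincreasing.

*Step 2: many pairs of steps lie at a harmful lag.* By (3), $t_1<t_2$. Given $t_1<a<b<t_2$, say that $j\in\mathcal A$ has a *partner* if $j+n\in\mathcal A$ for some $n\in[a\ln k,b\ln k]$.

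Suppose $\rho<\Gamma$. The infimum of $a/(a+b)$ is $1/\Gamma$, so we can choose $\rho',\eta,a,b$ with

$$(1-2\eta)^2/\rho'>a/(a+b).$$

The elements without partners have no difference in $[a\ln k,b\ln k]$. By Lemma 3.4, there are at most $(a/(a+b)+o(1))k$ of them. By (17), at least $ck$ elements have partners.

Suppose instead that the step-sizes are nonincreasing. Then $\mathcal A$ is an interval of length at least $ck$, and the same conclusion holds for any admissible choice of parameters.

Choose one interval $[j,j+n]$ for each element with a partner. By (18), at most $Ck/(\ln k)^2$ step-sizes in $[j_0,k)$ exceed $(\ln k)^2/k$. Discarding the intervals that contain one removes only $o(k)$ intervals.

There are $O(\ln k)$ possible lengths, and each interval meets $O(\ln k)$ others. We can therefore retain at least $ck/(\ln k)^2$ disjoint intervals with the same $n$.

*Step 3: the bursts displace the average.* Apply Lemma 3.7 to these intervals in time order. The number that end with $\|\tilde z(j+n)\|\ge k^{G-1}$ stochastically dominates a binomial variable of mean at least $ck^{1-H}(\ln k)^{-17}$. By (15), this mean tends to infinity. With probability tending to one, the number of bursts is at least half of it.

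The noise in the second coordinate sums to zero over the nodes. With $\Psi(j)=\frac1N\sum_i\psi(z_i(j))\ge0$, we obtain

$$\bar z(k)=\bar z(k_0)\prod_{i=k_0}^{k-1}(1-\bar\mu\alpha_i)-\sum_{j=k_0}^{k-1}\alpha_j\Psi(j)\prod_{i=j+1}^{k-1}(1-\bar\mu\alpha_i).$$

By (16), the first term has absolute value at most $C|\bar z(k_0)|k^{-1/2}$. Every summand in the second term is nonnegative.

At the end $j'\in\mathcal A$ of a burst, we have $\alpha_{j'}\ge c/k$, and the product is at least $c$ by (18). Some node also has $|z_i(j')|\ge k^{G-1}/\sqrt N$, so $\Psi(j')\ge ck^{G-1}/\ln k$. With probability tending to one, the sum is therefore at least

$$c\,k^{G-H-1}(\ln k)^{-18}\ge k^{-1/2+\varepsilon/2}.$$

Hence $\sqrt k\,\bar z(k)\to-\infty$ in probability, and (13) gives $\mathcal R=\infty$. ∎

## 4. Examples

**An explicit jump.** Split the complete graph on four nodes into its three perfect matchings. Each matching is present with probability $p=1-q$, independently of the others. Take $\beta=3/4$.

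The matrices $A(k)$ share an orthonormal eigenbasis. On each of the three basis vectors in $\mathbf 1^\perp$, the eigenvalue is $1$, $-1/2$ or $-2$, with probabilities $q^2$, $2pq$ and $p^2$. Thus Assumption 4 holds with $r=0$ and $c_0=1/3$, and

$$\Lambda(s)=\ln\big(q^2+2pq\,2^{-s}+p^2\,2^s\big).$$

This is negative exactly when $1<2^s<2q/p$. With $q_c=1/(1+2^{1/3})\approx0.4425$, the theorems give:

| Failure probability | Optimal factor $\Gamma$ | Rate $1/k$ with nonincreasing step-sizes |
|---|---|---|
| $q_c<q<1$ | $1$ | attained |
| $1/3<q<q_c$ | finite and greater than $2$ | impossible in the worst case |
| $0<q\le1/3$ | $\infty$ | impossible in the worst case |

As $q\uparrow q_c$, both slopes tend to the value of $\Lambda'(2/3)$ at $q_c$, so $\Gamma\to2$. The optimal risk doubles as the threshold is crossed. At $q=0.4$, one finds $\lambda_+\approx0.340$, $\lambda_-\approx0.0199$ and $\Gamma\approx18$.

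**Independent link failures.** Take the complete graph on eight nodes, $\beta=1/2$, and link failure probability $0<q\le0.025$. The three coordinate matchings of the cube, in succession, give $S_3=0$. Hence $\mathbb E\|S_3\|^s<1$ for small $s$, and $\beta$ is stable.

The full graph acts as $-3I$ on $\mathbf 1^\perp$, so $\Lambda(2/3)\ge28\ln(1-q)+\frac23\ln3>0$. Therefore $2<\Gamma<\infty$.

**What a large weight can gain.** Let $N$ be a power of two, and label the nodes by binary strings. With probability $1/N$, the graph is complete. Otherwise it is the matching $\{i,i\oplus j\}$ for a uniformly chosen $j\ne0$.

The Laplacians commute. On each nonconstant character, the eigenvalue is $N$, $2$ or $0$, with probabilities $1/N$, $1/2$ and $1/2-1/N$. Thus $e^{\Lambda(2)}=1-4\beta+(N+2)\beta^2$, and mean square contraction requires $\beta<4/(N+2)$.

All such weights have $e^{\Lambda(2/3)}\ge1-O(1/N)$. In contrast, $\beta=1/2$ has $e^{\Lambda(2/3)}\to1/2$ as $N\to\infty$. For large $N$, this weight contracts the $2/3$-moment faster by a factor of order at least $N$, and Theorem 3.1(a) still gives the centralized constant.

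## 5. Conclusion

In truncated mean square, suitable step-sizes extend the $1/k$ rate of [1] to every stable constant consensus weight. For independent link failures and $\Lambda(2/3)\ne0$, the best worst-case constant over deterministic nonnegative step-sizes is $\Gamma\sigma^2/\mu^2$.

We have not determined the optimal constant when $\Lambda(2/3)=0$, or when $\Lambda(2/3)>0$ and Assumption 4 fails. The lower bound does not cover negative step-sizes or step-sizes that react to the observed graphs or iterates. Its cost has a continuous Hessian that is not Lipschitz, as Assumption 1 permits, so smoother classes may have a smaller constant.
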